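# INFORMATION CRITERION WITHOUT A COMPLEXITY PENALTY FOR BOLTZMANN APPROXIMATION BY GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how to approximate an unnormalized density on $\mathbb R^p$ by a Gaussian mixture from finitely many evaluations. The cross-entropy information criterion charges a model with $d$ parameters a penalty of order $d/n$. We show that no such price has to be paid. For mixtures with at most $k$ components, weights bounded below, and unconstrained means and covariances, we construct a criterion whose selected mixture has $L^1$ error at most $1+\eta$ times that of the best mixture, with no additive term. It needs $e^{O(k^4)}p^2$ evaluations, up to logarithms, and assumes only that a multiple of the sampling density dominates the target. We prove that exponential growth in $k$ is unavoidable for every adaptive method. When the components share a known covariance, an iterative procedure needs only polynomially many evaluations, and its additive error is doubly exponentially small in the number of iterations. Without iteration the cost is again exponential.

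## 1. Introduction

Suppose that we can evaluate a nonnegative integrable function $r$ at $n$ points, and that we want both $\rho=\int r$ and a tractable approximation of $q^*=r/\rho$. Choe, Chen and Terry (2017) named this the *Boltzmann approximation* (BA) problem. A common solution is to fit a Gaussian mixture. Three situations show why the fitting error matters.

**Example 1: Multimodal posteriors.** A posterior based on a large data set can be very close to a mixture of a few Gaussians. An estimator with error $n^{-1/2}$ needs a very large budget to profit from this closeness.

**Example 2: Normalizing constants.** A fitted mixture can serve as a proposal and as a control variate for estimating $\rho$. The variance depends on the error actually achieved, which may far exceed the best error available in the model.

**Example 3: The number of components.** When components overlap, the Fisher information degenerates, and the usual justification for counting parameters is lost.

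Choe, Chen and Terry proposed the cross-entropy information criterion (CIC) and applied it to mixtures with unconstrained covariances. Their theorem is an asymptotic bias formula for a correctly specified, compact and nonsingular model. It does not bound the error of the selected mixture. Even under their assumptions the error is of order $n^{-1/2}$, as it would be with $n$ draws from $q^*$.

The literature related to this question falls into two groups. The first treats mixtures from random samples (Ashtiani et al., 2020; Doss et al., 2023; Compton and Li, 2026) or studies adaptive importance sampling asymptotically (Portier and Delyon, 2018). Its finite-sample bounds have an additive term that decays as a power of $n$. The second uses exact evaluations to obtain purely multiplicative bounds (Chen and Price, 2019; Chen and Dereziński, 2021; Parulekar, Parulekar and Price, 2021). It covers linear spaces and special nonlinear classes such as univariate sparse Fourier sums. We know of no published multiplicative bound for multivariate Gaussian mixtures.

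This paper determines when such a bound is affordable.

1. For unconstrained mixtures, one batch of evaluations gives an oracle inequality with factor $1+\eta$ and no remainder. For fixed $k$, the batch size is nearly linear in the number of parameters (Theorem 1).
2. For a common known covariance, iteration makes the cost polynomial in $k$ as well, with a remainder $2^{-2^\tau}\rho$ after $\tau$ iterations (Theorem 2).
3. The cost is exponential in $k$ if the covariances are unconstrained or if iteration is forbidden (Theorem 3).

The upper bounds require no smoothness of the target, correct specification, separation of components, or bounds on the parameters. Cost always means the number of evaluations. We make no claim of computational efficiency.

Section 2 fixes the setting. Section 3 presents the criterion and the three theorems, and Section 4 draws consequences for the examples. Section 5 concludes. The proofs are in the appendices.

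## 2. Background

Write $\|f\|=\int|f|\,dx$. The letters $C,c$ denote positive absolute constants that may change between occurrences. For $0<w\le 1/k$, define
$$
\mathcal S_{k,w}=\Big\{\sum_{j=1}^{k'}a_j\phi_j:\ 0\le k'\le k,\ \ a_j\ge w\sum_i a_i>0\Big\},
$$
where the $\phi_j$ are arbitrary nondegenerate Gaussian densities on $\mathbb R^p$. These mixtures are unnormalized, and the class contains $0$. Let $\mathcal S^I_{k,w}$ be the subclass in which every covariance is the identity. Any common known covariance reduces to this case. Put
$$
L(s)=\|r-s\|,\qquad \Delta=\inf_{\mathcal S_{k,w}}L,\qquad \Delta^I=\inf_{\mathcal S^I_{k,w}}L .
$$
Our only assumption on the target is the following.

**(A)** A density $q_0$ and a number $B\ge1$ are known such that $q^*\le Bq_0$.

The CIC is an importance sampling estimate of $-\int r\log q_{\hat\theta}$ plus the penalty $\hat\rho d/n$. It thus aims at the Kullback–Leibler (KL) divergence. We use $L$ because it controls the errors in $\rho$ and $q^*$ together. Moreover, no multiplicative guarantee in KL divergence is possible under (A), as Theorem 3(d) shows.

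Throughout, $0<\eta\le1$ and $0<\delta\le1/2$.

## 3. Total Variation Information Criterion for the BA Problem

### 3.1 Comparing two mixtures

We estimate differences of losses. Since $L(s)=\|s\|-\rho+2\int(r-s)_+$, the unknown $\rho$ cancels from a difference. Draw $X_1,\dots,X_n$ independently from $q_0$. For $s\ne s'$, define
$$
T(s,s')=\|s\|-\|s'\|+\frac2n\sum_{i=1}^n
\left[\frac{(r-s)_+-(r-s')_+}{q_0}\Big(1-\frac{|s-s'|}{\Lambda\|s-s'\|\,q_0}\Big)_+\right](X_i).
$$
This statistic is antisymmetric. Its last factor discounts points at which the two mixtures differ by unusually much relative to their distance. For sufficiently large absolute constants $C_0$ and then $C_1$, we take
$$
\Lambda=\frac{e^{C_0k^4}B}{w\eta^2},\qquad
n\ge \frac{e^{C_1k^4}B}{w\eta^3}\Big(p^2\log^2n+\log\frac1\delta\Big).\tag{3.1}
$$
Estimation through bounded pairwise comparisons goes back to Le Cam and Birgé; see Baraud, Birgé and Sart (2017).

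### 3.2 Properties of the comparison

Two mixtures can nearly cancel even when their parameters differ. The first lemma shows that their difference remains regular on the scale of its own norm.

**Lemma 1.** *Let $m\ge2$ and let $f$ be a real linear combination of at most $m$ Gaussian densities. Its terms can be partitioned into clusters, each represented by one of its densities $\phi_c$, with the following property. Write the sum over cluster $c$ as $h_c\phi_c$, and let $h_{c,l}$ be the Hermite component of $h_c$ of degree $l$ in $L^2(\phi_c)$. Then*
$$
\sum_{l\ge0}4^l\|h_{c,l}\|_{L^2(\phi_c)}^2\le A\|f\|^2,\qquad A=e^{Cm^4}.
$$

Gassiat and van Handel (2014) and Doss et al. (2023) control such differences for location mixtures with bounded parameters. Liu and Moitra (2022) allow unequal covariances, under conditioning assumptions and with factors logarithmic in $1/\|f\|$. Such factors would leave a remainder in Theorem 1.

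**Lemma 2 (Relative accuracy at all scales).** *Assume (A) and (3.1), put $\gamma=\eta/20$, and fix $s^\circ\in\mathcal S_{k,w}$. With probability at least $1-\delta$,*
$$
|T(s,s^\circ)-L(s)+L(s^\circ)|\le\gamma\|s-s^\circ\|
$$
*for all $s\in\mathcal S_{k,w}\setminus\{s^\circ\}$ with $\max(\|s\|,\|s^\circ\|)\ge\gamma\rho$.*

The important feature is that one finite sample serves every $s$, however close it is to $s^\circ$.

### 3.3 The criterion and its oracle inequality

> **Definition 1 (Total variation information criterion, TVIC).** For $s\in\mathcal S_{k,w}$, let
> $$\mathrm{TVIC}(s)=\sup_{s'\in\mathcal S_{k,w},\ s'\ne s}\frac{T(s,s')}{\|s-s'\|}.$$
> Among the mixtures with $\mathrm{TVIC}(s)\le\eta/10$, select one with the fewest components and call it $\hat s$. If there is none, put $\hat s=0$.

The TVIC estimates the steepest rate at which the loss can be reduced by moving to another mixture.

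**Theorem 1 (Oracle inequality without a remainder).** *Assume (A) and (3.1). With probability at least $1-\delta$,*
$$
\|r-\hat s\|\le(1+\eta)\inf_{s\in\mathcal S_{k,w}}\|r-s\|.
$$

The complexity of the model therefore determines only a threshold for $n$. That threshold does not depend on how small the best error is.

### 3.4 Iterative procedure for a common covariance

With a common covariance, the mixtures near a given one lie almost in a linear space of polynomial dimension. This holds at singular points of the model too.

**Lemma 3 (Local linearization).** *Let $s\in\mathcal S^I_{k,w}$, $\|s\|=1$ and $0<\varepsilon\le(w/2)^C$. There is a linear space $E(s,\varepsilon)\subset L^1$ of dimension at most $(2kp)^C$ such that every $s'\in\mathcal S^I_{k,w}$ with $\|s'-s\|\le\varepsilon$ is within $\varepsilon^3$ of $E(s,\varepsilon)$.*

The dimension does not grow as $\varepsilon\to0$, whereas that of a truncated Taylor expansion about the components would. On a linear space we can use active regression. The next lemma is a simple variant of the results of Chen and Dereziński (2021) and Parulekar, Parulekar and Price (2021).

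**Lemma 4 (Regression step).** *Let $E\subset L^1$ have dimension $D\ge1$, let $\mathcal S\subset L^1$ be nonempty, and let $0<\gamma\le1$ and $\zeta>0$. From $CD^3\gamma^{-2}\log(2D/(\gamma\delta))$ evaluations one can find $\hat s\in\mathcal S$ such that, with probability at least $1-\delta$,*
$$
L(\hat s)\le(1+\gamma)(\Delta_E+\zeta),\qquad \Delta_E=\min_{u\in E}\{L(u)+\operatorname{dist}(u,\mathcal S)\}.
$$

> **Iterative procedure for approximating $r$**
>
> Given the number of iterations $\tau\ge1$, put $\gamma=\eta/(10\tau)$, $\varepsilon_0=(w\gamma)^C$ and $\varepsilon_t=\varepsilon_{t-1}^2$.
>
> 1. Draw a pilot sample of size $n_0$ from $q_0$. Rescale $r$ so that the sample mean of $r/q_0$ is one. Let $\hat s_0$ minimize $\|s\|+\frac2{n_0}\sum_i[(r-s)_+/q_0](X_i)$ over $\mathcal S^I_{k,w}$ to within $\gamma\varepsilon_0/8$.
> 2. For $t=1,\dots,\tau$, let $E_t$ be spanned by $\hat s_{t-1}$ and $E(\hat s_{t-1}/\|\hat s_{t-1}\|,4\varepsilon_{t-1})$. Obtain $\hat s_t$ from Lemma 4 with $E_t$, $\mathcal S^I_{k,w}$ and $\zeta=\gamma\varepsilon_\tau/4$. If $\hat s_{t-1}=0$, keep $\hat s_t=0$.
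> 3. Undo the rescaling and return $\hat s_\tau$.

**Theorem 2 (Polynomial cost).** *Assume (A). With at most*
$$
B\log(2B)\Big(\frac{2p\tau}{w\eta}\Big)^C\log\frac1\delta
$$
*evaluations, the procedure satisfies, with probability at least $1-\delta$,*
$$
\|r-\hat s_\tau\|\le(1+\eta)\Delta^I+2^{-2^\tau}\rho .
$$

The dependence on $k$ is absorbed through $k\le1/w$. We have not tried to make the exponent $C$ small.

### 3.5 Lower bounds

In the next theorem a method may be randomized, may evaluate $r$ anywhere, and may return any function. It is *adaptive* if its evaluation points may depend on earlier values of $r$.

**Theorem 3.** *For each large $k$ there are $p\le k$ and $q_0$ such that (a) and (b) hold with $w=k^{-9}$ and $B=3$.*

*(a) For every adaptive method with at most $e^{ck}$ evaluations, some target satisfying (A) gives $\|r-\hat s\|>e^{ck}\Delta+e^{-k^3}\rho$ with probability greater than $1/3$.*

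*(b) For every nonadaptive method, the same holds with $\Delta^I$ in place of $\Delta$.*

*The following also hold for adaptive methods and suitable choices of $q_0$.*

*(c) Let $B\ge3$. Achieving $\|r-\hat s\|\le2\Delta$ with probability $2/3$ for every target satisfying (A) requires $\binom{p+2}2$ evaluations when $k=1$. It requires $cB/w$ evaluations when $k=2$ and $p=1$.*

*(d) No finite budget guarantees, with probability $2/3$, a KL divergence from $q^*$ within a fixed factor of that of the best Gaussian. This is so even when $p=1$ and $B=2$.*

Taking $\tau$ of order $\log k$ shows that Theorem 2 needs both its covariance restriction and its iteration. Parts (a) and (c) show that the factors $e^{k^{\Theta(1)}}$, $p^2$ and $B/w$ in (3.1) are each necessary. We do not claim that their product is necessary.

## 4. Application of the Total Variation Information Criterion

### 4.1 The density and its normalizing constant

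Let $\hat q=\hat s/\|\hat s\|$, with $\hat q=q_0$ if $\hat s=0$. On the event of Theorem 1,
$$
\big|\|\hat s\|-\rho\big|\le(1+\eta)\Delta,\qquad \|\hat q-q^*\|\le2(1+\eta)\Delta/\rho .
$$
For an unbiased estimator of $\rho$, draw $n'$ new points $Y_i$ from $g=(q_0+\hat q)/2$ and use
$$
\hat\rho=\|\hat s\|+\frac1{n'}\sum_{i=1}^{n'}\frac{r(Y_i)-\hat s(Y_i)}{g(Y_i)}.
$$
On the same event $\|\hat s\|\le3\rho$, so $|r-\hat s|\le6B\rho g$. The conditional variance is therefore at most $12B\rho\Delta/n'$.

### 4.2 The number of components

If $r\in\mathcal S_{k,w}$, then $\hat s=r$ with probability at least $1-\delta$. The TVIC then recovers $\rho$, the parameters and the number of components exactly, and its budget does not depend on the separation between components. Selection from random samples has no such uniformity; see Gassiat and Naulet (2026) for that problem under separation.

The criterion also competes with mixtures that have arbitrarily light components. Only mixtures of mass at most $2\rho$ matter, and deleting their components of weight below $w$ changes the loss by at most $2kw\rho$. For fixed $k,p,B,\eta,\delta$, the smallest $w$ allowed by (3.1) thus gives a remainder $O(\rho\log^2n/n)$ relative to all mixtures with $k$ components.

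## 5. Conclusion

When the target can be evaluated exactly, a Gaussian mixture can be fitted as accurately as the model permits, up to a factor $1+\eta$, from a fixed finite budget. The parameter count does not determine that budget. Unconstrained covariances force exponential growth in $k$, while a common known covariance and iteration allow polynomial growth with a doubly exponentially small remainder. It remains open to close the gap between $e^{ck}$ and $e^{Ck^4}$, to treat an unknown common covariance at polynomial cost, and to make the procedures computationally efficient.

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67.

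Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chen, X. and Dereziński, M. (2021). Query complexity of least absolute deviation regression via robust uniform convergence. *COLT*.

Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. *COLT*.

Choe, Y., Chen, Y.-C. and Terry, N. (2017). Information criterion for Boltzmann approximation problems. arXiv:1704.04315.

Compton, S. and Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

Diakonikolas, I. and Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.

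Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.

Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* 47.

Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Gassiat, É. and van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366.

Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* 37.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

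Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20.

Liu, A. and Moitra, A. (2022). Learning GMMs with nearly optimal robustness guarantees. *COLT*. arXiv:2104.09665.

McCullough, S. and Trent, T. T. (2000). Invariant subspaces and Nevanlinna–Pick kernels. *J. Funct. Anal.* 178.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5.

Parulekar, A., Parulekar, A. and Price, E. (2021). L1 regression with Lewis weights subsampling. *APPROX/RANDOM*.

Pólya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.* 24.

Portier, F. and Delyon, B. (2018). Asymptotic optimality of adaptive importance sampling. *NeurIPS*.

Voorhoeve, M. and van der Poorten, A. J. (1975). Wronskian determinants and the zeros of certain functions. *Indag. Math.* 37.

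## Appendix A: Standard Tools and Proofs for the Criterion

**Tools.** We use the following published results.

**(T1)** A nonzero polynomial $u$ of degree at most two in a Gaussian vector satisfies $P(|u|\le\alpha\|u\|_2)\le C\sqrt\alpha$ (Carbery and Wright, 2001). In particular $\|u\|_2\le C\,\mathbb E|u|$. By hypercontractivity, $\mathbb E\exp(c|u|/\|u\|_2)\le2$.

**(T2)** Consider a class of sets indexed by $D$ real parameters. If membership of each point is a Boolean combination of $M$ polynomial inequalities of degree at most $N$ in the parameters, the VC dimension is at most $CD\log(2MN)$ (Goldberg and Jerrum, 1995). If membership is computed by $t$ arithmetic operations, comparisons and exponentials, it is at most $Ct^2D^2$ (Karpinski and Macintyre; see Anthony and Bartlett, 1999, Chapter 8).

**(T3)** Suppose that the subgraphs of a class of functions have VC dimension at most $V\ge1$, and that its members satisfy $|Z|\le U$ and $\mathbb EZ^2\le v$. Let $n\ge3$ and $x=(V\log n+\log(1/\delta))/n$. With probability at least $1-\delta$, all sample means are within $C(\sqrt{vx}+Ux)$ of their expectations. This follows from Giné and Guillou (2001) and Talagrand's inequality.

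**(T4)** If the leading Wronskians of $m$ smooth real functions do not vanish on an interval, each nontrivial linear combination has at most $m-1$ zeros there (Pólya, 1922).

**(T5)** If $L\ge0$ is continuous on a complete metric space and $\gamma>0$, some $s^\circ$ satisfies $L(s^\circ)\le L(s)+\gamma\operatorname{dist}(s,s^\circ)$ for all $s$ (Ekeland, 1974).

We begin with a lemma on the circle $\mathbb R/2\pi\mathbb Z$, equipped with its uniform probability measure. Its proof combines the Wronskian method of Voorhoeve and van der Poorten (1975) with the removal of one exponential at a time, as in Nazarov (1993).

**Lemma 5.** *Let $m\ge2$ and $\lambda\ge1$. Let $F=\sum_ja_je^{u_j}$ have at most $m$ terms, where the $a_j$ are real and the $u_j$ are real trigonometric polynomials of degree at most two with $|u_j'|\le\lambda$. Fix $\theta\in(0,1)$, on which constants may depend. For each $\varepsilon>0$, outside a set of measure at most $\theta$, the inequality $|F(t)|\le\varepsilon$ implies the following.*

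*(a) $F^*:=\sup_{|\operatorname{Im}z|\le3}|F(z)|\le m^{Cm^3}e^{C\lambda}\varepsilon$.*

*(b) Suppose that a partition $J_1,J_2$ of the terms is given, with $\max|u_i'-u_j'|\ge1/\lambda$ for $i\in J_1$, $j\in J_2$. Then the sum $F_1$ over $J_1$ satisfies $|F_1(t)|\le(m\lambda)^{Cm^3}\varepsilon$.*

*Proof.* Merge terms whose exponents differ by a constant. This respects the partition. The remaining exponentials are linearly independent, by Borel's classical theorem on exponentials of entire functions with nonconstant differences. If no partition is given, take $J_2=\emptyset$.

**Bounding derivatives.** For $1\le i\le m$, the function $F^{(i)}$ is a combination of at most $m$ linearly independent functions $B_je^{u_j}$, with trigonometric polynomials $B_j$ of degree at most $2m$. Their leading Wronskians have at most $Cm^3$ real zeros in total. By (T4), $F^{(i)}$ vanishes identically or has at most $Cm^4$ zeros. Thus $F^{(i-1)}$ is monotone on each of $Cm^4$ arcs, and
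$$
\int_{\{|F^{(i-1)}|\le\alpha\}}|F^{(i)}|\le Cm^4\alpha\qquad(\alpha>0).
$$
Apply Markov's inequality for each $i$. Outside a set of measure $\theta/2$, the bound $|F(t)|\le\varepsilon$ implies $|F^{(i)}(t)|\le(Cm^5)^i\varepsilon$ for all $i\le m$.

**Factorization.** The Wronskian of $(e^{u_j})_{j\in S}$ is $P_S\exp(\sum_{j\in S}u_j)$, where $P_S$ is a nonzero real trigonometric polynomial of degree at most $m^2$ and $P_\emptyset=1$. Let $\mathcal D_S$ be the monic differential operator of order $|S|$ that annihilates these functions. It maps $F$ to the Wronskian with $F$ appended, divided by the Wronskian of $S$. Hence
$$
\mathcal D_{S\cup j}=(\partial-\omega_{S,j})\mathcal D_S,\qquad
\omega_{S,j}=u_j'+\frac{P_{S\cup j}'}{P_{S\cup j}}-\frac{P_S'}{P_S}.
$$
Here $P_S'/P_S=\frac12\sum_\nu\cot((z-z_\nu)/2)$, summed over the at most $2m^2$ complex zeros of $P_S$ modulo $2\pi$.

Let $S_{a,b}$ consist of the first $a$ indices of $J_1$ and the first $b$ of $J_2$. There are at most $m^2$ such sets. When the next indices $i\in J_1$ and $j\in J_2$ both exist, put $\Psi_{a,b}=\omega_{S_{a,b},j}-\omega_{S_{a,b},i}$. This is a rational function of $e^{\mathrm iz}$ of degree at most $Cm^2$. It is nonzero because it is unbounded as $\operatorname{Im}z\to\infty$.

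The functions $P_{S_{a,b}}$ and $\Psi_{a,b}$ have at most $Cm^4$ zeros in total. Discard every $t$ within $d_0=cm^{-4}$ of the real part of such a zero. This removes measure at most $\theta/2$.

Fix a remaining $t$ with $|F(t)|\le\varepsilon$. On the disc of radius $d_0/2$ about $t$, the functions $\omega$ between consecutive sets $S_{a,b}$ are bounded by $C(\lambda+m^6)$. Replace $F$ by its Taylor polynomial of degree $m$ at $t$, and apply Cauchy's estimate once for each factor, shrinking the radius by $d_0/(4m)$ each time. This gives
$$
|\mathcal D_{S_{a,b}}F(t)|\le(m\lambda)^{Cm}\varepsilon.\tag{S.1}
$$

**Part (a).** Take a maximal chain $S_0\subset S_1\subset\cdots$ among the $S_{a,b}$ and put $y_i=\mathcal D_{S_i}F$. Then $y_i'=\omega_iy_i+y_{i+1}$, and the last $y_i$ is zero.

Choose $h\in[3,4]$ at distance at least $d_0$ from the imaginary parts of the zeros. Follow the segment from $t$ to $t+\mathrm ih$ and then one horizontal period. The chain involves at most $Cm^3$ zeros, so the integral of $\max_i|\omega_i|$ along this path is at most $C\lambda+Cm^3\log m$.

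Grönwall's inequality, (S.1) and $\lambda^m\le m!\,e^\lambda$ give the required bound on the line $\operatorname{Im}z=h$. Conjugate symmetry, periodicity and the maximum principle extend it to the strip.

**Part (b).** Regard $\Psi=\Psi_{a,b}$ as a function of $\zeta=e^{\mathrm iz}$, and let $R=C'\lambda m^4$. Some Fourier coefficient of $u_j'-u_i'$ of positive index has modulus at least $1/(4\lambda)$. By Bernstein's inequality, $|u_j'-u_i'|\ge cR/\lambda$ on an arc of $|\zeta|=R$ of length $cR$.

Choose $\zeta_1$ on this arc at distance at least $cR/m^2$ from the zeros of the two polynomials $P$ in $\Psi$. Their logarithmic derivatives contribute at most $Cm^4$ there. Thus $|\Psi(\zeta_1)|\ge1$ if $C'$ is large.

Factor $\Psi$ into its zeros and poles. The point $e^{\mathrm it}$ is at distance at least $cd_0$ from every zero, and $\zeta_1$ is at distance at least $cR/m^2$ from every pole. Moving from $\zeta_1$ to $e^{\mathrm it}$ therefore reduces each factor by at most $(m\lambda)^C$. Hence $|\Psi|\ge(m\lambda)^{-Cm^2}$ at $t$.

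Put $G_{a,b}=\mathcal D_{S_{a,b}}F_1(t)$. The factorization gives
$$
\Psi_{a,b}(t)\,G_{a,b}=G_{a+1,b}-G_{a,b+1}.
$$
We have $G_{a,b}=0$ if $a=|J_1|$, and $G_{a,b}=\mathcal D_{S_{a,b}}F(t)$ if $b=|J_2|$. At most $m$ steps of the recursion, followed by (S.1), bound $G_{0,0}=F_1(t)$. ∎

**Proof of Lemma 1.**

**Forming the clusters.** For Gaussian densities $\phi,\phi'$, put $u=\log(\phi'/\phi)$, so that $\|\phi-\phi'\|=\mathbb E_\phi|e^u-1|$. Then
$$
\|u\|_{L^2(\phi)}\le C\|\phi-\phi'\|\ \text{ if }\|\phi-\phi'\|\le\tfrac14,
\qquad \|\phi-\phi'\|\le C\operatorname{sd}_\phi(u).\tag{S.2}
$$
For the first bound, Markov's inequality gives $|u|\le4\|\phi-\phi'\|$ with probability at least $1/2$, and (T1) applies. For the second, we may assume that the standard deviation is small. Then (T1) gives $\mathbb E|e^{u-\mathbb Eu}-1|\le C\operatorname{sd}(u)$, and $e^u=e^{u-\mathbb Eu}/\mathbb Ee^{u-\mathbb Eu}$.

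Join two terms when $\|\phi_i-\phi_j\|\le c_1/m$, where $c_1$ is a small absolute constant. The clusters are the connected components. Each has diameter at most $c_1$.

**Analysis of one cluster.** By an affine change of variables, let $\phi_c$ be standard, and write $h=h_c$. Following the rotation device of Maurey and Pisier, as used by Kane (2011), take independent standard Gaussian vectors $X,Y$ and set
$$
X_t=X\cos t+Y\sin t,\qquad F(t)=h(X_t).
$$
This $F$ has the form required in Lemma 5. For a quadratic $u$, the maximum of $|\partial_tu(X_t)|$ is at most $C$ times the average of $|u(X_t)|$ over $t$. Jensen's inequality and (T1) give
$$
\mathbb E\exp\big(c\max_t|\partial_tu(X_t)|/\|u\|_2\big)\le2.\tag{S.3}
$$
Let $C_2$ be the constant in Lemma 5(a) for $\theta=1/4$, and let $\lambda$ be the smallest admissible value for $F$. By (S.2) and (S.3), $\mathbb Ee^{8C_2\lambda}\le Cm$ if $c_1$ is small.

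Lemma 5(a) shows that $|F|\ge F^*/(2m^{C_2m^3}e^{C_2\lambda})$ on three quarters of the circle. The bound thus holds at both $t$ and $t+\pi/2$ on half of it. Since $X_t$ and $X_{t+\pi/2}$ are independent,
$$
\mathbb E(F^*e^{-C_2\lambda})^{2q}\le2(2m^{C_2m^3})^{2q}\|h\|_q^{2q}.
$$
For $0<q\le4/3$, Hölder's inequality now yields
$$
\|h\|_{3q/2}\le\|F^*\|_{3q/2}\le2^{1/q}A_0\|h\|_q,\qquad A_0=m^{Cm^3}.\tag{S.4}
$$

Let $q_1$ be the first of the numbers $2(2/3)^j$ that is at most $1/\log A_0$. Applying (S.4) $O(\log m)$ times gives
$$
N_c:=\|F^*\|_2\le A_0^{C\log m}\|h\|_{q_1}<\infty.
$$
By (S.4), $W=|h|^{q_1}$ satisfies $\|W\|_{3/2}\le2e\,\mathbb EW$. Hölder's inequality then gives $P(W\ge\mathbb EW/2)\ge c_0:=(4e)^{-3}$. Therefore
$$
P_{\phi_c}(|h_c|\ge N_c/A_1)\ge c_0,\qquad A_1=\exp(Cm^3\log^2m).\tag{S.5}
$$

The function $\mathbb E[F(0)F(z)]$ is analytic and bounded by $N_c^2$ for $|\operatorname{Im}z|<3$. For real $z$ it equals $\sum_l\|h_{c,l}\|_2^2\cos^lz$. The Fourier coefficients of $\cos^lz$ are nonnegative, so Tonelli's theorem extends this equality to $z=2.5\,\mathrm i$. Since $\cosh2.5>4$, we obtain $\sum_l4^l\|h_{c,l}\|_2^2\le N_c^2$. It remains to bound $N_c$.

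**Different clusters cannot cancel.** Normalize so that $N_1=\max_cN_c=1$, and work under the representative $\phi_1$ of this cluster. Put $\theta=c_0/10$ and $v_c=\log(\phi_c/\phi_1)$. Call cluster $c$ *far* if $\|v_c\|_2>K=C_3m^6$, and *near* otherwise.

For a far cluster, each of the following fails with probability at most $\theta/m$:

- $|v_c|\ge cK/m^2$, by (T1);
- $v_c<cK/m^2$, because $\mathbb Ee^{v_c}=1$;
- $|h_c|e^{v_c/2}\le\sqrt{m/\theta}$, because $\mathbb Eh_c^2e^{v_c}\le1$.

With probability at least $1-3\theta$, the far clusters therefore contribute at most $Cm^{3/2}e^{-cK/m^2}$ to $|f/\phi_1|$.

Let $u_j=\log(\phi_j/\phi_1)$ for a term $j$ in a near cluster $c$. By (S.2) and (T1), $\mathbb Ee^{|u_j-v_c|+v_c}\le2$. Jensen's inequality and (T1) give $\|u_j\|_2\le CK$.

If $i$ is in cluster 1 and $j$ is not, (S.2) gives $\operatorname{sd}_{\phi_i}(u_j-u_i)\ge c/m$. The same bound holds under $\phi_1$ with a smaller $c$. Indeed, an interval of three $\phi_1$-standard deviations about the $\phi_1$-mean has $\phi_i$-probability at least $1/2$, and (T1) applies under $\phi_i$.

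Apply (T1) to $(u_j-u_i)(X)-(u_j-u_i)(Y)$, and use (S.3) and a union bound. With probability at least $1-\theta$, the sum $h_{\rm near}$ of the near terms of $f/\phi_1$ satisfies the hypotheses of Lemma 5(b) along $X_t$, with $\lambda=CmK$ and $J_1$ equal to cluster 1. Averaging over $t$ gives
$$
P\big(|h_{\rm near}|\le\varepsilon,\ |h_1|>(m\lambda)^{Cm^3}\varepsilon\big)\le2\theta.
$$
Take $\varepsilon=(m\lambda)^{-Cm^3}/(2A_1)$. By (S.5), $P(|h_{\rm near}|>\varepsilon)\ge8\theta$. If $C_3$ is large, the bound on the far contribution is at most $\varepsilon/2$. Hence $\|f\|\ge5\theta\varepsilon/2\ge e^{-Cm^4}$. ∎

**Proof of Lemma 2.** Put $m=2k$, $f=s-s^\circ$ and $\psi=(r-s)_+-(r-s^\circ)_+$. Define
$$
a=\frac{r-s^\circ}{\|f\|q_0},\qquad b=\frac f{\|f\|q_0},\qquad
G=(a-b)_+-a_+,\qquad Z=G\,(1-|b|/\Lambda)_+ .
$$
Expectations are under $q_0$, and $\psi=0$ wherever $q_0=0$. We must show that the sample mean of $Z$ is within $\gamma/2$ of $\mathbb EG$.

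**Bias and variance.** Let $M=\max(\|s\|,\|s^\circ\|)$. If both masses are at least $M/2$, then $s+s^\circ\ge(wM/2)\sum_c\phi_c$. Since $f^2\le(\sum_ch_c^2\phi_c)(\sum_c\phi_c)$, Lemma 1 gives
$$
\int\frac{f^2}{s+s^\circ}\le\frac{2mA}{wM}\|f\|^2.
$$
Otherwise $\|f\|\ge M/2$, and the bound holds because the integral is at most $\|f\|$.

We have $|\psi|\le\min(r,|f|)$. Where $\psi\neq0$ we also have $r>\min(s,s^\circ)$, so $s+s^\circ\le3\max(r,|f|)$. Thus $|\psi|/r\le3|f|/(s+s^\circ)$ there. By (A) and $M\ge\gamma\rho$,
$$
\mathbb E|Gb|\le\frac{6mAB}{w\gamma}\le v:=\frac{\gamma\Lambda}8 .
$$
As $|G|\le|b|$, it follows that $\mathbb EZ^2\le v$, $|Z|\le\Lambda/4$ and $|\mathbb EZ-\mathbb EG|\le\gamma/8$.

**Approximation by piecewise polynomials.** Use coordinates in which $\phi_c$ is standard, and let $\tilde\phi_c$ be the $N(0,2I)$ density. For the orthonormal Hermite polynomials $H_\alpha$, Mehler's formula gives $\sum_\alpha4^{-|\alpha|}|H_\alpha(z)|^2\le e^{p+|z|^2/3}$ on $\mathbb C^p$. By Lemma 1 and the Cauchy–Schwarz inequality,
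$$
|h_c(z)|\le\sqrt A\,\|f\|\,e^{p+|z|^2/6}.
$$
For real $|x|>R$, we therefore have $|h_c\phi_c|\le\sqrt A\|f\|e^{2p-R^2/12}\tilde\phi_c$. For $|x|\le R$, apply Cauchy's estimate to $t\mapsto(h_c\phi_c)(tx)$ on $|t|=2$. The Taylor polynomial of $h_c\phi_c$ of degree $N$ at the origin has error at most $2^{-N}\sqrt A\|f\|e^{2p+4R^2}\tilde\phi_c$.

Set $\xi=\Lambda^{-2}$, $R^2=C(p+\log(A/\xi))$ and $N=\lceil CR^2\rceil$. Let $\tilde f$ be the sum over clusters of these Taylor polynomials, each restricted to its own ellipsoid $|x|\le R$. Then
$$
|f-\tilde f|\le(\xi/m)^2\|f\|\sum_c\tilde\phi_c .
$$
The degree $N$ does not depend on $\|f\|$. The set $\Omega=\bigcup_c\{\tilde\phi_c>mq_0/\xi\}$ has probability at most $\xi$, and outside it $|f-\tilde f|\le\xi\|f\|q_0$.

**Uniform convergence.** Define $\tilde Z$ by replacing $b$ with $\tilde f/(\|f\|q_0)$ in $Z$. Since $Z$ is 1-Lipschitz in $b$, it lies between
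$$
Z^\pm=\tilde Z\pm(\xi+\Lambda1_\Omega).
$$
These functions satisfy $|Z^\pm|\le2\Lambda$, $\mathbb E(Z^\pm)^2\le Cv$ and $\mathbb E(Z^+-Z^-)\le4/\Lambda\le\gamma/8$.

Take as free parameters the number $1/\|f\|$, the centers and ellipsoids, the quadratics $\log\tilde\phi_c$, and the amplitude and exponent coefficients of each term about its center. There are at most $Cm^2p^2$ of them. The Taylor polynomials have degree at most $CN$ in these parameters. Membership in the subgraph of $Z^\pm$ is a Boolean combination of at most $C2^m$ polynomial inequalities of degree at most $CN$.

Condition (3.1) gives $N\le Cn$. By (T2), the VC dimension is at most $Cm^3p^2\log n$. By (T3) and (3.1), with probability at least $1-\delta$, all sample means of $Z^\pm$ are within $\gamma/4$ of their expectations. The three errors add up to $\gamma/2$. ∎

**Proof of Theorem 1.** The class $\mathcal S_{k,w}$ is closed in $L^1$. Indeed, if $s_i\to s\ne0$, each component of $s_i$ is at most $s_i/(w\|s_i\|)$. The components are then tight and uniformly integrable, so along a subsequence they converge to nondegenerate Gaussians.

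Take $s^\circ$ from (T5) with $\gamma=\eta/20$. Since $\|s-s^\circ\|\le L(s)+L(s^\circ)$, we have $L(s^\circ)\le\frac{1+\gamma}{1-\gamma}\Delta$.

Suppose first that $\|s^\circ\|\ge\gamma\rho$. On the event of Lemma 2, antisymmetry gives $\mathrm{TVIC}(s^\circ)\le2\gamma=\eta/10$, so some mixture is accepted. Every accepted $s$ satisfies $L(s)-L(s^\circ)\le3\gamma\|s-s^\circ\|$. Hence $L(\hat s)\le\frac{1+3\gamma}{1-3\gamma}L(s^\circ)$.

Suppose instead that $\|s^\circ\|<\gamma\rho$, so that $\rho\le L(s^\circ)/(1-\gamma)$. Apply Lemma 2 with $0$ as the reference mixture. If $\|\hat s\|<\gamma\rho$, then $L(\hat s)\le(1+\gamma)\rho$. Otherwise the preceding comparison gives $L(\hat s)\le\frac{1+3\gamma}{1-3\gamma}\rho$.

In all cases,
$$
L(\hat s)\le\frac{(1+3\gamma)(1+\gamma)}{(1-3\gamma)(1-\gamma)^2}\,\Delta\le(1+\eta)\Delta.\qquad∎
$$

## Appendix B: Proofs for the Iterative Procedure

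The idea that unknown means lie near the common zeros of many functions is taken from Diakonikolas and Kane (2020). Identity (S.6) below is a finite-dimensional case of the Beurling theorem for the Drury–Arveson space (McCullough and Trent, 2000). We include its short proof.

**Proof of Lemma 3.** Write $\varepsilon=e^{-12R^2}$. By hypothesis, $e^{R^2}$ exceeds a large fixed power of $2/w\ge2k$. Let $\mu_i$ be the means of $s$, and let $\mathcal Z$ be the set of all means of all admissible $s'$. Every component of such an $s'$ has coefficient at least $w/2$.

**Localization.** Each $z\in\mathcal Z$ is within $R$ of some $\mu_i$. Otherwise the polyhedron
$$
\{x:(x-z)\cdot(\mu_i-z)\le R|\mu_i-z|/2\text{ for all }i\}
$$
would have mass at most $e^{-R^2/8}$ under $s$ and at least $(w/2)(1-ke^{-R^2/8})$ under $s'$. This contradicts $\|s-s'\|\le\varepsilon$.

**A coarse approximation of dimension $k$.** Let $P_z$ be the $N(z,2I)$ density and let $V$ be the span of the $P_{\mu_i}$. If $X\sim N(z,I)$ and $Y\sim N(0,I)$ are independent, then $(X+Y,X-Y)$ has density $P_z\otimes P_z$. Replacing every component of $s$ and $s'$ by this product therefore keeps their distance at most $\varepsilon$.

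Integrate against $F\otimes F$, where $|F|\le1$ and $F$ annihilates $V$. All the terms from $s'$ are nonnegative, so $(w/2)(\int FP_z)^2\le\varepsilon$. By the Hahn–Banach theorem, each $z\in\mathcal Z$ has some $v_z\in V$ with
$$
\|P_z-v_z\|\le\sqrt{2\varepsilon/w}\le e^{-5R^2}.
$$

Fix $i$, translate so that $\mu_i=0$, and let $\mathcal Z_i=\{z\in\mathcal Z:|z|\le R\}$. Among the $v_z$ with $z\in\mathcal Z_i$, choose a basis $(v_{z_j})$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, $v_z=\sum_jc_jv_{z_j}$ with $|c_j|\le2$. Put
$$
h=\frac{P_z-\sum_jc_jP_{z_j}}{P_0},\qquad M_l=z^{\otimes l}-\sum_jc_jz_j^{\otimes l}.
$$
Under $P_0$ we have $\|h\|_1\le3ke^{-5R^2}$ and $\|h\|_4\le3ke^{3R^2/4}$. The Hermite expansion and $\|h\|_2\le\|h\|_1^{1/3}\|h\|_4^{2/3}$ give
$$
\sum_l\frac{|M_l|^2}{2^l\,l!}=\|h\|_2^2\le9k^2e^{-2R^2}.
$$

In the Hilbert space $\mathcal H=\bigoplus_{l\ge0}(\mathbb R^p)^{\otimes l}$, define $K(z)=(y^{\otimes l})_{l\ge0}$ with $y=z/(2R)$. Let $S$ be the span of the $K(z_j)$. For $l\le2R^2$ use $2^ll!\le(2R)^{2l}$, and for larger $l$ use $|M_l|\le3kR^l$. This gives
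$$
\operatorname{dist}(K(z),S)\le5ke^{-R^2}\le e^{-R^2/2}\qquad(z\in\mathcal Z_i).
$$

**Raising the error to a power.** Since $K(z)=1\oplus(y\otimes K(z))$, the space $S$ lies in $W=\mathbb R\oplus(\mathbb R^p\otimes S)$. Let $\pi(z)$, $b(z)$ and $N(z)$ be the projections of $K(z)$ on $S$, $W\ominus S$ and $S^\perp$. The first two spaces have dimensions at most $k$ and $kp$, and $|b(z)|\le|N(z)|\le e^{-R^2/2}$.

The vector $N(z)$ is the orthogonal sum of $b(z)\in W$ and $0\oplus(y\otimes N(z))\in W^\perp$. Let primes denote values at a second point. Then $(1-y\cdot y')\langle N,N'\rangle=\langle b,b'\rangle$. As $\langle K,K'\rangle=(1-y\cdot y')^{-1}$, we obtain
$$
\langle K,K'\rangle=\langle\pi,\pi'\rangle+\langle b,b'\rangle\langle K,K'\rangle
=\sum_{j\ge0}\langle\pi,\pi'\rangle\langle b,b'\rangle^j.\tag{S.6}
$$
Thus $K(z)\mapsto(\pi(z)\otimes b(z)^{\otimes j})_{j\ge0}$ extends to a linear isometry on the closed span of $K(\mathcal Z_i)$. Keep the terms $j<80$ and map back by the adjoint. This produces a space of dimension at most $80k(kp)^{80}$ that is within $|b(z)|^{80}|K(z)|\le2e^{-40R^2}$ of every $K(z)$.

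Let $\phi$ be the standard Gaussian density and $\mathrm{He}_l$ the Hermite tensor of order $l$. The linear map
$$
(T_l)\mapsto\phi\sum_l(2R)^l\langle T_l,\mathrm{He}_l\rangle/l!
$$
sends $K(z)$ to $\phi(\cdot-z)$. Its norm from $\mathcal H$ to $L^1$ is at most $\max_l(2R)^l/\sqrt{l!}\le e^{2R^2}$. Each component with mean in $\mathcal Z_i$ is therefore approximated to within $2e^{-38R^2}\le\varepsilon^3/2$. Add the resulting spaces over $i$ and use $\|s'\|\le2$. ∎

**Proof of Lemma 4.** Take an Auerbach basis $e_1,\dots,e_D$ of $E$, so that the basis vectors and the coordinate functionals have norm one. Then $g=D^{-1}\sum_i|e_i|$ is a density, and $|u|\le D\|u\|g$ for $u\in E$. Sample from $g$. Let $\hat L(u)$ be the sample mean of $|r-u|/g$, and minimize $\hat L(u)+\operatorname{dist}(u,\mathcal S)$ over $E$.

Let $u^\circ$ attain $\Delta_E$, and put $a=\Delta_E+\zeta$. The summands of $\hat L(u)-\hat L(u^\circ)$ are $D$-Lipschitz in $u$ and vanish at $u^\circ$. Hoeffding's inequality on a net of size $(CD/\gamma)^D$ shows that, with probability at least $1-\delta$,
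$$
|\hat L(u)-\hat L(u^\circ)-L(u)+L(u^\circ)|\le\gamma a\qquad\text{whenever }\|u-u^\circ\|\le5a.
$$
On the boundary of this ball, $\hat L(u)-\hat L(u^\circ)\ge2a>\operatorname{dist}(u^\circ,\mathcal S)$. By convexity the same holds outside it. A minimizer $\hat u$ thus exists, lies in the ball, and satisfies $L(\hat u)+\operatorname{dist}(\hat u,\mathcal S)\le\Delta_E+\gamma a$. Choose $\hat s\in\mathcal S$ with $\|\hat s-\hat u\|\le\operatorname{dist}(\hat u,\mathcal S)+\zeta$. ∎

**Proof of Theorem 2.** Allow failure probability $\delta/(\tau+1)$ at each stage. The functions $(r-s)_+/(\rho q_0)$ take values in $[0,B]$ and have second moments at most $B$. By (T2), their subgraphs have VC dimension at most $C(kp)^4$.

By (T3), a pilot sample within the stated budget estimates all their means to within $\gamma\varepsilon_0/64$. The case $s=0$ shows that $\rho\in[1/2,2]$ after rescaling. It follows that $L(\hat s_0)\le\Delta^I+\gamma\varepsilon_0/4$.

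Fix $s^\circ\in\mathcal S^I_{k,w}$ with $L(s^\circ)\le\Delta':=\Delta^I+\zeta$. Put $x_t=\max(\Delta',\varepsilon_t/4)$ and $\kappa_t=(1+\gamma)^{2t+1}\le1+\eta$. We show by induction that $L(\hat s_t)\le\kappa_tx_t$. The case $t=0$ has just been proved.

If $\Delta'\ge\varepsilon_{t-1}/4$, then $x_t=x_{t-1}$. The claim is immediate when $\hat s_{t-1}=0$. Otherwise $\Delta_{E_t}\le L(\hat s_{t-1})\le\kappa_{t-1}x_t$.

If $\Delta'<\varepsilon_{t-1}/4$, then $\|\hat s_{t-1}-s^\circ\|\le\varepsilon_{t-1}$ and $\|\hat s_{t-1}\|\in[1/4,4]$. Lemma 3 places $s^\circ$ within $256\varepsilon_{t-1}^3$ of $E_t$. Hence
$$
\Delta_{E_t}\le\Delta'+512\varepsilon_{t-1}^3\le(1+\gamma)x_t\le\kappa_{t-1}x_t.
$$

In both cases Lemma 4 and $\zeta\le\gamma x_t$ complete the induction. Finally,
$$
L(\hat s_\tau)\le(1+\eta)\Delta^I+\varepsilon_\tau/2\le(1+\eta)\Delta^I+2^{-2^\tau}\rho.
$$
Each $E_t$ has dimension at most $(2kp)^C$, which gives the stated budget. ∎

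## Appendix C: Proofs of the Lower Bounds

We hide a perturbation in a random direction, as in Diakonikolas, Kane and Stewart (2017). Gauss–Hermite quadrature would give exponentially small weights, and the resulting bound would already be explained by the factor $1/w$. We use unequal variances to keep the weights polynomially large.

**Proof of Theorem 3(a) and (b).** Let $m$ be the largest odd integer with $3(m+1)\le k$. Let $\varphi$ be the density of $Z\sim N(0,1)$, and put $H_l(\mu,\nu)=\mathbb E(\mu+\mathrm i\sqrt\nu Z)^l$. For small $\sigma$, the $N(\sigma\mu,1-\sigma^2\nu)$ density equals
$$
\varphi(x)\sum_{l\ge0}\sigma^lH_l(\mu,\nu)\,\mathrm{He}_l(x)/l!.\tag{S.7}
$$
For $|\mu|\le2$ and $0\le\nu\le1$ we have $|H_l|\le C^l\sqrt{l!}$. Truncation after degree $m$ thus has $L^1$ error at most $(C\sigma)^{m+1}$.

**A nearly Gaussian mixture with large weights.** Let $g>0$ be the principal Dirichlet eigenfunction on $(-2,2)$ for $g''-yg'=-\alpha g$. It is even. On $(-1,1)$ the principal eigenfunction is $1-y^2$, with eigenvalue $2$, so $0<\alpha<2$. Put $\beta=-\varphi(2)g'(2)>0$. Green's identity gives
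$$
(l-\alpha)\int_{-2}^2\mathrm{He}_l\,g\varphi\,dy=-\beta\{\mathrm{He}_l(2)+\mathrm{He}_l(-2)\}.
$$
Since $H_l(\pm2\sqrt\nu,\nu)=\nu^{l/2}\mathrm{He}_l(\pm2)$, we obtain, for every $l\ge1$,
$$
\int_{-2}^2H_l(y,1)g(y)\varphi(y)\,dy+\frac\beta2\int_0^1\frac{H_l(2\sqrt\nu,\nu)+H_l(-2\sqrt\nu,\nu)}{\nu}\,\nu^{-\alpha/2}d\nu=0.\tag{S.8}
$$
For odd $l$, both terms vanish by symmetry.

Apply Gauss quadrature with $m+1$ nodes to each of the finite measures $g\varphi\,dy$ and $\nu^{-\alpha/2}d\nu$. Call the nodes $y_i$ and $\nu_i$. The integrands in (S.8) are polynomials, so the identity is preserved for $l\le m$.

By Markov's polynomial inequality, a polynomial $Q$ of degree $m$ is at least half its maximum modulus on an interval of length $cm^{-2}$. The integral of $Q^2$ against either measure, or against $\nu^{1-\alpha/2}d\nu$, is therefore at least $cm^{-4}\max Q^2$. Apply this to the Lagrange polynomials of the nodes. It shows that they are bounded by $Cm^2$, and that all quadrature weights and all $\nu_i$ are at least $cm^{-4}$.

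After normalization, (S.8) gives a probability distribution on the points $(y_i,1)$ and $(\pm2\sqrt{\nu_i},\nu_i)$. Its weights are at least $cm^{-8}$, and $H_1,\dots,H_m$ have mean zero. By (S.7), the corresponding mixture $b$ satisfies $\|b-\varphi\|\le(C\sigma)^{m+1}$.

For (a), use this $b$ and put $\bar\nu=1$. For (b), let $b$ be the equal-weight mixture of the $N(\sigma y_i,1)$ and put $\bar\nu=0$.

**A perturbation in the tails.** Write $x^m=\sum_{l\le m}\xi_l\mathrm{He}_l(x)/l!$, where $\xi_0=0$. Solve
$$
\sum_ic_iH_l(y_i,\bar\nu)=\sigma^{m-l}\xi_l\qquad(0\le l\le m).
$$
Expanding the Lagrange polynomials in the basis $H_l(\cdot,\bar\nu)$ gives $|c_i|\le m^{Cm}$. Let $\Pi$ be the combination of the $N(\sigma y_i,1-\sigma^2\bar\nu)$ densities with coefficients $c_i$. By (S.7), $\|\Pi-\sigma^mx^m\varphi\|\le m^{Cm}\sigma^{m+1}$.

Take $\kappa=m^{-C'm}$, with $C'$ so large that $b\pm\kappa\Pi$ are probability mixtures with weights at least $k^{-9}$. Then take $\sigma=m^{-C''m}$ with $C''$ much larger than $C'$, and put $\varepsilon=\kappa\sigma^m\ge m^{-Cm^2}$. We have $\|\kappa\Pi-\varepsilon x^m\varphi\|\le e^{-m}\varepsilon$. In case (a), also $\|b-\varphi\|\le e^{-m}\varepsilon$.

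**Hiding the direction.** Let $p=m$, let $\phi$ be the standard Gaussian density, and let $q_0$ be the $N(0,(1+1/m)I)$ density. For a unit vector $v$, let $b_v$ have density $b$ along $v$ and an independent standard Gaussian factor on $v^\perp$. Put $r_v=\phi$ in case (a) and $r_v=b_v$ in case (b). Define
$$
\Omega_v=\{x:(v\cdot x)^2\ge m/4,\ |x|^2\le4m\},\qquad
r_{v,\pm}=r_v\pm\varepsilon(v\cdot x)^m\phi\,1_{\Omega_v}.
$$
The perturbation is odd and at most $\phi/2$ in modulus, and $r_v\ge\phi/2$ on $\Omega_v$. Also $\phi(\cdot-\mu)\le e^{(1+m|\mu|^2)/2}q_0$. Hence the $r_{v,\pm}$ are probability densities bounded by $3q_0$.

Let $D=\varepsilon\,\mathbb E|Z|^m$. Under the density proportional to $|v\cdot x|^m\phi$, we have $(v\cdot x)^2\sim\chi^2_{m+1}$ and $|x|^2\sim\chi^2_{2m}$. So $\Omega_v$ has probability at least $1-e^{-cm}$ under it. Consequently each $r_{v,\pm}$ is within $e^{-cm}D$ of the relevant model, while $\|r_{v,+}-r_{v,-}\|\ge D$.

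Choose $v$ and the sign uniformly at random. By concentration on the sphere, a fixed point lies in $\Omega_v$ with probability at most $2e^{-m/32}$. Run the method on $r_v$. Its evaluation points are independent of $v$, in case (a) because $r_v=\phi$ and in case (b) because the method is nonadaptive.

If $n\le e^{ck}$, all these points avoid $\Omega_v$ with probability at least $0.9$. The method then returns the same function on both $r_{v,\pm}$, and errs by at least $D/2$ on one of them. Some target therefore has error at least $D/2$ with probability at least $0.45$. Since $D\ge m^{-Cm^2}$, both claims follow after decreasing $c$. ∎

**Proof of Theorem 3(c).** For $k=1$, let $q_0$ be the $N(0,(1+1/p)I)$ density. Draw the $\binom{p+2}2$ coefficients of the quadratic $\log r$ uniformly from a small ball about those of $\log\phi$. Then (A) holds and $\Delta=0$. Each evaluation reveals one linear functional of the coefficients. After fewer than $\binom{p+2}2$ evaluations, their conditional law is uniform on a slice of positive dimension, so exact recovery has probability zero.

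For $k=2$ and $p=1$, put $N=\lfloor B/(3w)\rfloor$ and
$$
q_0=\frac\varphi2+\frac1{2N}\sum_{i=1}^N\varphi(\cdot-10i),\qquad r_0=(1-w)\varphi,\qquad
r_i=r_0+w\varphi(\cdot-10i)1_{\{|x-10i|<3\}}.
$$
These targets satisfy (A). On $r_0$, the method must return $r_0$ with probability at least $2/3$. If $n<N/3$, it visits one of the intervals with probability less than $1/3$. On the corresponding $r_i$, it returns $r_0$ with probability greater than $1/3$. Its error is then at least $0.99w$, while $\Delta\le0.003w$. ∎

**Proof of Theorem 3(d).** Let $q_0=(\varphi+D^{-1}1_{[D,2D]})/2$, and split $[D,2D]$ into $N=4n$ equal intervals. On the target $\varphi$, a method with a multiplicative guarantee must return $\varphi$ with probability at least $2/3$. As above, for one of the intervals $J$, it also returns $\varphi$ with probability greater than $1/3$ on $r=\varphi+D^{-1}1_J$.

For this target, $\mathrm{KL}(q^*\|\varphi)\ge D^2/(4N)-1$, whereas $\mathrm{KL}(q^*\|N(0,D^2))\le\log D+C$. The ratio is unbounded as $D\to\infty$. ∎
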